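# The one-step smoothing Newton method on infeasible second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, He, Dong and Fang proposed a one-step smoothing Newton method for strictly feasible second-order cone programs. We ask what the unmodified method does when the program is infeasible. We assume that the constraint matrix has full row rank and that the initial smoothing parameter is at most $1/2$. On every instance, feasible or not, the method passes its stopping test with tolerance $\varepsilon$ in $O(\varepsilon^{-7})$ iterations. Its rescaled iterates converge, and their limit is a Farkas certificate whenever one exists. On every strongly infeasible instance the step sizes tend to zero and convergence is sublinear. For almost all data we prove a dichotomy that holds from every starting point: either the problem is solvable and convergence is quadratic, or the primal or the dual is infeasible and the $k$th residual is of exact order $1/k$.

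**Keywords:** second-order cone programming, smoothing Newton method, infeasibility certificate, rate of convergence

**MSC 2020:** 90C25, 90C33, 49M15, 65K05

## 1. Introduction

Let $\mathcal L\subset\mathbb R^n$ be a product of $r$ second-order cones $\{(x_1;\bar x): x_1\ge\|\bar x\|\}$, where half-lines are allowed as factors. The second-order cone programming (SOCP) problem and its dual are

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\in\mathcal L\},\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal L\},$$

where $A\in\mathbb R^{m\times n}$. Put $\mathcal A_P=\{x:Ax=b\}$ and $\mathcal A_D=c+\operatorname{range}A^T$. Problem (P) is *strictly feasible* if $\mathcal A_P$ meets the interior of $\mathcal L$, and *strongly infeasible* if $\operatorname{dist}(\mathcal A_P,\mathcal L)>0$. The same terms apply to (D).

Tang, He, Dong and Fang [15] replace the complementarity condition by $\varphi(\mu,x,s)=0$, where

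$$\begin{gathered}\varphi(\mu,x,s)=u+v-\sqrt{u^2+v^2+2\mu^2\mathbf e},\\ u=x\cos\mu+s\sin\mu,\qquad v=x\sin\mu+s\cos\mu .\end{gathered}\tag{1}$$

They apply a damped Newton method of Qi–Sun–Zhou type [13] to a system $H(\mu,x,y)=0$ and stop when $\|H\|\le\varepsilon$. Their standing hypothesis is that both problems are strictly feasible. We drop it and assume only the following.

**Assumption 1.1.** $A$ has full row rank, and the initial smoothing parameter satisfies $0<\mu_0\le1/2$.

Some restriction on $\mu$ is needed, since the derivatives of $\varphi$ in $x$ and $s$ vanish when $\mu=3\pi/4$ and $x=s$. The experiments in [15] use $\mu_0=0.01$.

Our question is what this method computes, and how fast, when the problem is infeasible. Two features of [15] suggest it. First, (1) places only the mixtures $u$ and $v$ in the cone, so a slack of size $1/\mu$ can hide a fixed violation of $x\in\mathcal L$. Second, the largest instance of the first test family in [15], as printed, is infeasible with probability above $0.99$ (Section 6).

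Symmetric perturbations of this kind appear in Huang, Han and Chen [7]. The idea that regularization can drive the residual to zero without solvability is also known; see Sun [14]. Conclusions about the iterates have required a nonempty solution set, as in Huang and Ni [8]. Dai, Diao, Liu and Zhang [5] recently proved polynomial complexity for a different, path-following smoothing Newton method aimed at solvable problems.

Infeasible problems are well understood for splitting and proximal methods [2], [3], [10]. These include FBstab [9], which places Newton's method inside a proximal loop. That theory uses Pazy's results [12] on iterates of nonexpansive maps, which do not cover a damped Newton iteration. We know of no earlier certificate or rate for a one-step smoothing Newton method on infeasible problems.

Under Assumption 1.1 we prove the following properties of the iterates $z_k=(\mu_k,x_k,y_k)$, for every starting point.

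1. On every instance, $\|H(z_k)\|=O(k^{-1/7})$. Thus the stopping test is always passed.
2. The vectors $\mu_k(x_k;s_k)$ converge. The limit gives the distances from $\mathcal A_P$ and $\mathcal A_D$ to $\mathcal L$, and a Farkas certificate for each distance that is positive.
3. Convergence is sublinear if one problem is strongly infeasible, or if one is infeasible and the other strictly feasible.
4. For $1\le m<n$ and almost all $(A,b,c)$, either the method converges quadratically to the solution, or one problem is infeasible and $\|H(z_k)\|=\Theta(1/k)$.

We write $A^+=A^T(AA^T)^{-1}$. For vectors, $\succeq$ and $\succ$ denote the orders defined by $\mathcal L$ and its interior. For a matrix, $M\succ0$ means that its symmetric part is positive definite. The letter $C$ and the symbol $O(\cdot)$ denote constants that may depend on the data, the starting point and the parameters, but not on $k$.

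Section 2 collects algebraic facts. Section 3 studies the smoothing function for arbitrary data, and Section 4 recalls the algorithm. The main theorems are in Section 5. Section 6 treats the test problem, and Section 7 concludes.

## 2. Preliminaries

We use the Jordan algebra of $\mathcal L$; see [1], [6]. In one block,

$$x\circ s=(x^Ts;\ x_1\bar s+s_1\bar x)=L_xs,\qquad \mathbf e=(1;0),$$

and the spectral values of $x$ are $x_1\mp\|\bar x\|$. These are the extreme eigenvalues of the symmetric matrix $L_x$, and any remaining eigenvalues equal $x_1$. Operations act blockwise, so $\mathbf e^T(x\circ s)=x^Ts$ and $\|\mathbf e\|^2=r$.

Let $\Pi$ be the projection onto $\mathcal L$. Then $\xi=\Pi(\xi)-\Pi(-\xi)$ and $\Pi(\xi)\circ\Pi(-\xi)=0$. The map $|\xi|=2\Pi(\xi)-\xi$ is nonexpansive. Two vectors $p,p'$ are *complementary* if they lie in $\mathcal L$ and are orthogonal, or equivalently if $p+p'=|p-p'|$.

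The projection $\Pi$ is smooth on the open set $\mathcal R$ of vectors with no zero spectral value. The complement of $\mathcal R$ is semialgebraic of dimension $n-1$.

**Lemma 2.1** ([6, Lemma 3.5]). *If $w\succ0$ and $w^2\succ u^2+v^2$, then $L_{w-u}\succ0$, $L_{w-v}\succ0$ and $L_{w-u}L_{w-v}\succ0$.*

The next two lemmas are standard in nature. We include their short proofs.

**Lemma 2.2.** *If $w\succ0$ and $a^2\preceq w^2$, then $\|L_w^{-1}L_a\|\le3$.*

*Proof.* It suffices to consider one block of dimension at least two. Let $\lambda_1\le\lambda_2$ be the spectral values of $w$. Let $f=\frac12(1;-\bar f)$, with $\|\bar f\|=1$, be the spectral vector for $\lambda_1$. Then

$$\|a\circ f\|^2\le\tfrac12\|\bar a-a_1\bar f\|^2=f^Ta^2\le f^Tw^2=\lambda_1^2\|f\|^2 .$$

Thus $L_aL_w^{-1}$ has norm at most $1$ on $\mathbb Rf$. On $f^\perp$ it has norm at most $2$, since $\|L_a\|\le\lambda_2$ and the eigenvalues of $L_w$ there are at least $\lambda_2/2$. Transposition gives the result. □

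**Lemma 2.3.** (a) *If $p,p'\in\mathcal L$, then $\|p-\Pi(p-p')\|^2\le p^Tp'$.*

(b) *If $\xi\in\mathcal R$, $p,p'\in\mathbb R^n$ and $\Pi(-\xi)\circ p+\Pi(\xi)\circ p'=0$, then $p'=-\Pi'(-\xi)(p-p')$.*

*Proof.* (a) Put $a=p-\Pi(p-p')=p'-\Pi(p'-p)$. Then

$$p^Tp'=\|a\|^2+\Pi(p-p')^Tp'+p^T\Pi(p'-p)\ge\|a\|^2 .$$

(b) The hypothesis reads $L_{|\xi|}p'=-\Pi(-\xi)\circ(p-p')$. Differentiating $(\xi+\Pi(-\xi))\circ\Pi(-\xi)=0$ in the direction $p-p'$ shows that $L_{|\xi|}$ maps $-\Pi'(-\xi)(p-p')$ to the same vector. Finally, $L_{|\xi|}$ is invertible. □

Let $d_P$ be the projection of $-A^+b$ onto $\mathcal L\cap\operatorname{range}A^T$, and let $d_D$ be the projection of $-c$ onto $\mathcal L\cap\ker A$. Write $d=(d_D;d_P)$ and $d_P=-A^Ty^\sharp$. Moreau's decomposition gives

$$\begin{aligned}\|d_P\|&=\operatorname{dist}(\mathcal A_P,\mathcal L),& b^Ty^\sharp&=\|d_P\|^2,\\ \|d_D\|&=\operatorname{dist}(\mathcal A_D,\mathcal L),& c^Td_D&=-\|d_D\|^2 .\end{aligned}\tag{2}$$

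Hence $y^\sharp$ is a Farkas certificate for (P) if $d_P\ne0$, and $d_D$ is one for (D) if $d_D\neq0$.

## 3. The smoothing function and its properties

For $\mu>0$ put $w=\sqrt{u^2+v^2+2\mu^2\mathbf e}$ and $g=\Phi(\mu,u,v)=u+v-w$. Squaring $w=u+v-g$ gives

$$(u-g)\circ(v-g)=\mu^2\mathbf e+\tfrac12g^2. \tag{3}$$

Both factors lie in $\mathcal L$ by Lemma 2.1. The inner product of (3) with $\mathbf e$ yields

$$u^Tv-r\mu^2=g^T(u+v)-\tfrac12\|g\|^2. \tag{4}$$

**Lemma 3.1.** *The following hold uniformly in $\mu>0$, $u$ and $v$.*

(a) *$\|\Phi'\|\le C$ and $\|\Phi''\|\le C/\mu$.*

(b) *If $\Phi'(\mu,u,v)(\dot\mu,\dot u,\dot v)=\dot g$, then there is a vector $p$ with $\|p\|\le C(\|\dot g\|+|\dot\mu|)$ and $(\dot u-p)^T(\dot v-p)\le0$.*

*Proof.* Along a line in the variables $(\mu,u,v)$ we have

$$L_w\dot w=L_u\dot u+L_v\dot v+2\mu\dot\mu\mathbf e,\qquad L_w\ddot w=\dot u^2+\dot v^2+2\dot\mu^2\mathbf e-\dot w^2 .$$

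Lemma 2.2 and $\|L_w^{-1}\|\le1/\mu$ give (a).

For (b), let $T=\Phi_u+\Phi_v=2I-L_w^{-1}L_{u+v}$. Since $2w^2\succ(u+v)^2+(u-v)^2$, Lemma 2.1 gives $\sqrt2L_w\pm L_{u+v}\succ0$. The eigenvalues of $T$ are therefore real and at least $2-\sqrt2$. As $T$ is bounded, Cramer's rule gives $\|T^{-1}\|\le C$.

Take $p=T^{-1}(\dot g-\Phi_\mu\dot\mu)$. Then $L_{w-u}(\dot u-p)+L_{w-v}(\dot v-p)=0$. Writing $\dot u-p=L_{w-v}a$, we obtain

$$(\dot u-p)^T(\dot v-p)=-a^TL_{w-u}L_{w-v}a\le0.\qquad\square$$

From now on $u,v$ are given by (1), and we write $\zeta=(x;s)$ and $\xi=x-s$. Set

$$R=I-2A^+A,\qquad q=2A^+b-2(I-A^+A)c,\qquad \rho=\frac{\cos\mu-\sin\mu}{\cos\mu+\sin\mu}.$$

The matrix $R$ is orthogonal, and $0\le\rho\le1-\mu$ for $0<\mu\le\pi/4$. Moreover,

$$\xi-R(x+s)-q=2A^+(Ax-b)-2(I-A^+A)(s-c), \tag{5}$$

which vanishes exactly on $\mathcal A_P\times\mathcal A_D$.

The next theorem describes the curve that the iterates follow. Part (i) is a resolvent form of the classical minimal displacement theorem [12]. Semialgebraic arguments are applied to a different regularization in [16].

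**Theorem 3.2.** *For each $\mu\in(0,\pi/4]$ there is exactly one $\hat\zeta(\mu)\in\mathcal A_P\times\mathcal A_D$ for which $u$ and $v$ are complementary. It has the following properties as $\mu\downarrow0$.*

(i) *$\|\hat\zeta(\mu)\|\le\|q\|/\mu$ and $\mu\hat\zeta(\mu)\to d$.*

(ii) *There are $\nu\in[0,1]$ and a vector $Z^*$, nonzero if $\nu>0$, such that $\hat Z(\mu)=\mu^\nu\hat\zeta(\mu)$ satisfies*

$$\hat Z(\mu)\to Z^*,\qquad \mu\hat Z'(\mu)\to0 .$$

*We have $\nu=1$ if and only if (P) or (D) is strongly infeasible.*

(iii) *If one problem is infeasible and the other strictly feasible, then $\nu>1/2$.*

*Proof.* Complementarity of $u,v$ means $x+s=\rho|\xi|$. By (5), the conditions reduce to $\xi=q+\rho R|\xi|$. The contraction principle gives existence, uniqueness and the bound in (i).

Put $t=\tan\mu$ and $\hat\zeta=(x;s)$, so that $x+ts$ and $s+tx$ are complementary. Let $(X;S)$ be a limit point of $t\hat\zeta$. Then $X\in\mathcal L\cap\ker A$ and $S\in\mathcal L\cap\operatorname{range}A^T$.

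For $X'\in\mathcal L\cap\ker A$ we have $0\le X'^T(s+tx)=X'^T(c+tx)$, and hence $X'^T(c+X)\ge0$. Likewise $S'^T(A^+b+S)\ge0$ for $S'\in\mathcal L\cap\operatorname{range}A^T$. Orthogonality and the affine constraints give

$$(1+t^2)x^Ts+t\|\hat\zeta\|^2=0,\qquad x^Ts=c^Tx+(A^+b)^T(s-c).$$

Multiplying by $t$ and passing to the limit, we get $X^T(c+X)+S^T(A^+b+S)=0$. Both terms are nonnegative, so both vanish. These conditions characterize the two projections. Thus $(X;S)=d$, which proves (i).

The curve is semialgebraic in $t$. For small $t$ it therefore has a convergent Puiseux expansion, which can be differentiated termwise (see [4] for semialgebraic functions). Take $\nu=0$ if the curve is bounded, and otherwise let $-\nu$ be the leading exponent. Now (ii) follows from (i) and (2).

For (iii), by symmetry let $s^0\succ0$ lie in $\mathcal A_D$, and suppose $\nu\le1/2$. With dots denoting derivatives in $t$, the vectors $x,s,t\dot x,t\dot s$ are $O(t^{-1/2})$. Put $a(t)=x+ts\in\mathcal L$. The function $t'\mapsto a(t')^T(s(t)+tx(t))$ is nonnegative and vanishes at $t'=t$. Since $\dot x\in\ker A$, this gives

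$$0=(\dot x+s+t\dot s)^T(s+tx)=\dot x^Ts^0+O(1/t).$$

Thus $x^Ts^0=O(\log(1/t))$. This function is semialgebraic, so it is bounded. As $ts\to0$ and $s^0\succ0$, the vectors $a(t)\in\mathcal L$ are bounded. Their limit points are feasible for (P), contrary to the hypothesis. □

For $z=(\mu,x,y)$ and $s=c-A^Ty$, the system of [15] is

$$H(z)=\big(\mathrm e^\mu-1;\ G(z)\big),\qquad G(z)=\big(b-Ax;\ \varphi(\mu,x,s)\big).$$

**Theorem 3.3.** *Let $0<\mu\le\pi/4$ and $h=\|H(z)\|$. The following hold uniformly in $z$.*

(i) *$\|u-\Pi(u-v)\|=\|v-\Pi(v-u)\|\le Ch$ and $\|\zeta-\hat\zeta(\mu)\|\le Ch/\mu$.*

(ii) *Every direction $\Delta z$ satisfies*

$$\|\Delta\zeta\|\le\frac C\mu\Big(\|G'(z)\Delta z\|+|\Delta\mu|(1+\|\zeta\|)\Big).$$

*In particular, $H'(z)$ is invertible.*

*Proof.* Apply Lemma 2.3(a) to the factors in (3), and use $\mu\le h$. This gives the first estimate in (i). It implies $x+s=\rho|\xi|+O(h)$, and so by (5)

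$$\xi-\rho R|\xi|=q+O(h). \tag{6}$$

Since $1-\rho\ge\mu$, the second estimate follows.

For (ii), let $E$ be the expression in parentheses. Put $U=\Delta x\cos\mu+\Delta s\sin\mu$ and $V=\Delta x\sin\mu+\Delta s\cos\mu$. The derivatives of $u,v$ along $\Delta z$ are $U+O(E)$ and $V+O(E)$. Lemma 3.1(b) therefore gives

$$\Delta x^T\Delta s+\tfrac12\sin2\mu\,\|\Delta\zeta\|^2=U^TV\le C(E\|\Delta\zeta\|+E^2).$$

Also $|\Delta x^T\Delta s|=|(A\Delta x)^T\Delta y|\le CE\|\Delta\zeta\|$. Solving the quadratic inequality proves (ii). □

## 4. Algorithm description

We restate the method of [15] without changing it.

**Algorithm 4.1.**

*Step 0.* Choose $\varepsilon>0$, $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and $z_0=(\mu_0,x_0,y_0)$. Put $\eta=\|H(z_0)\|+1$ and choose $\gamma\in(0,1)$ with $\mu_0\eta\gamma<1$. Write $\kappa=\gamma\mu_0$ and $\bar\sigma=\sigma(1-\eta\kappa)$. Set $k=0$.

*Step 1.* Put $h_k=\|H(z_k)\|$. Stop if $h_k\le\varepsilon$.

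*Step 2.* Solve $H(z_k)+H'(z_k)\Delta z_k=(\kappa\,\mathrm e^{\mu_k}\min\{1,h_k^2\};0;0)$.

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that

$$\|H(z_k+\alpha\Delta z_k)\|^2\le(1-2\bar\sigma\alpha)h_k^2. \tag{7}$$

*Step 4.* Set $z_{k+1}=z_k+\alpha_k\Delta z_k$, increase $k$, and return to Step 1.

We study the sequence obtained by ignoring the stopping test. Put $\theta_k=-\Delta\mu_k/\mu_k$. The first row of Step 2 is

$$\Delta\mu_k=\mathrm e^{-\mu_k}-1+\kappa\min\{1,h_k^2\}. \tag{8}$$

**Theorem 4.2.** *Under Assumption 1.1 the sequence is well defined, $0<\mu_k\le\ln2$, and*

$$\mu_k\le h_k,\qquad h_k^2\le C\mu_k,\qquad -\mu_k/2\le\theta_k\le1,\qquad h_{k+1}\le(1-\bar\sigma\alpha_k)h_k, \tag{9}$$

$$\mu_{k+1}\ge(1-\alpha_k)\mu_k+\alpha_k\kappa\min\{1,h_k^2\}. \tag{10}$$

*If $\|H(z_k+\alpha\Delta z_k)-H(z_k)-\alpha H'(z_k)\Delta z_k\|\le\Lambda\alpha^2$ for $0\le\alpha\le\bar\alpha$, where $\bar\alpha\le1/2$, then*

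$$\alpha_k\ge\delta\min\{\bar\alpha,\ (1-\eta\kappa)h_k/(4\Lambda)\}. \tag{11}$$

*Proof.* As in [15], assume inductively that $h_k\le h_0$ and $0<\kappa\min\{1,h_k^2\}\le\mu_k\le\ln2$. Step 2 is solvable by Theorem 3.3, because $\ln2<\pi/4$. By (8), for $\alpha\in[0,1]$,

$$(1-\alpha)\mu_k+\alpha\kappa\min\{1,h_k^2\}\le\mu_k+\alpha\Delta\mu_k\le\mu_k+\alpha(\mathrm e^{-\mu_k}-\tfrac12)\le\ln2 .$$

Also $\Delta\mu_k\le\mathrm e^{-\mu_k}-1+\mu_k\le\mu_k^2/2$.

Put $a=1-\eta\kappa$. Since $\mathrm e^{\mu_k}\le\eta$, the right side of Step 2 has norm at most $\eta\kappa h_k$. Hence for $\alpha\le\min\{\bar\alpha,ah_k/(4\Lambda)\}$,

$$\|H(z_k+\alpha\Delta z_k)\|^2\le(1-\tfrac34a\alpha)^2h_k^2\le(1-a\alpha)h_k^2,$$

which implies (7). By smoothness some $\Lambda$ always exists. Thus the line search terminates, (11) holds, and the induction continues. These estimates and the definition of $H$ give (9) and (10). □

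## 5. Convergence analysis

Assumption 1.1 is in force throughout this section. We omit the index $k$ when discussing a single iteration.

**Theorem 5.1** (Arbitrary data). *For all $b$, $c$ and every starting point:*

(i) *$h_k=O(k^{-1/7})$.*

(ii) *$\mu_kx_k\to d_D$, $\mu_ks_k\to d_P$ and $\mu_ky_k\to y^\sharp$.*

(iii) *$\operatorname{dist}(x_k,\mathcal L)\to\operatorname{dist}(\mathcal A_P,\mathcal L)$ and $\operatorname{dist}(s_k,\mathcal L)\to\operatorname{dist}(\mathcal A_D,\mathcal L)$. If both limits are zero, then $x_k-\Pi(x_k-s_k)\to0$.*

*Proof.* Theorems 3.2 and 3.3 and (9) give $\|\zeta\|+\|\Delta\zeta\|\le C/\mu$ and $|\Delta\mu|\le\mu$. Along $z+\alpha\Delta z$ with $0\le\alpha\le1/2$, the smoothing parameter is at least $\mu/2$. The derivatives in $\alpha$ satisfy

$$\|\dot u\|+\|\dot v\|\le C/\mu,\qquad \|\ddot u\|+\|\ddot v\|\le C. \tag{12}$$

By Lemma 3.1(a) we may take $\Lambda=C\mu^{-3}$ in (11). Hence $\alpha_k\ge\mu_k^3h_k/C\ge h_k^7/C$, and $h_{k+1}\le h_k-h_k^8/C$. This proves (i).

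Part (ii) follows from $\mu_k\zeta_k=\mu_k\hat\zeta(\mu_k)+O(h_k)$ and the full row rank of $A$.

Since $x_k=u_k/\cos\mu_k-s_k\tan\mu_k$, Theorem 3.3(i) gives $\limsup\operatorname{dist}(x_k,\mathcal L)\le\|d_P\|$. The matching lower bound follows from $Ax_k\to b$ and (2). The argument for $s_k$ is the same. If $d=0$, then $u_k-x_k\to0$ and $v_k-s_k\to0$, so the last claim also follows from Theorem 3.3(i). □

The stopping test thus cannot distinguish feasible from infeasible data, although the products $\mu_k\zeta_k$ detect strong infeasibility.

The following heuristic indicates what rate to expect. For the scalar constraints $x=-1$, $x\ge0$, the residual is roughly $\mu s-1$. A step multiplies $\mu$ by $1-\tau$ and $s$ by roughly $1+\tau$, which creates an error $\tau^2$. The line search should then force $\tau$ to be comparable to the residual. The identity (4) lets us make this rigorous without any nondegeneracy assumption.

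Suppose that the exponent in Theorem 3.2 satisfies $\nu>1/2$. Define

$$Q(z)=u^Tv-r\mu^2=x^Ts+\tfrac12\sin2\mu\,\|\zeta\|^2-r\mu^2, \tag{13}$$

and set

$$\tau_k=\alpha_k\theta_k=1-\frac{\mu_{k+1}}{\mu_k},\qquad \tilde h_k=\mu_k^{\nu-1}h_k,\qquad P_k=\mu_k^{2\nu-1}Q(z_k),$$

$$Z_k=\mu_k^\nu\zeta_k,\qquad Y_k=\alpha_k\mu_k^\nu\Delta\zeta_k,\qquad W_k=Y_k-\nu\tau_kZ_k .$$

By (9), $h_k\le\tilde h_k\le C\mu_k^{\nu-1/2}\to0$. Theorem 3.3 and (4) give

$$Z_k=\hat Z(\mu_k)+O(\tilde h_k)\to Z^*\ne0,\qquad \|Y_k\|+\|W_k\|\le C\alpha_k,\qquad |P_k|\le C\tilde h_k. \tag{14}$$

**Lemma 5.2.** *If $\nu>1/2$, then $\alpha_k\to0$, and $\bar\sigma\alpha_k/4\le\tau_k\le\alpha_k$ for large $k$. With $\Gamma=\nu(2-\nu)\|Z^*\|^2>0$,*

$$\begin{aligned}P_{k+1}={}&\big(1-\alpha_k+(1-\nu)\tau_k\big)P_k-(\Gamma+o(1))\tau_k^2\\&+O\big((\tau_k+\tilde h_k)\|W_k\|+\alpha_k\tilde h_k^2\big).\end{aligned}\tag{15}$$

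*Proof.* Along the Newton direction $\dot g=-g$, so (4) gives

$$Q'(z)\Delta z=-g^T(u+v)+g^T(\dot u+\dot v)+\|g\|^2 .$$

From $u+v=(\cos\mu+\sin\mu)(x+s)$ we obtain

$$\alpha(\dot u+\dot v)=\nu\tau(u+v)+O(\mu^{-\nu}\|W\|+\alpha\mu^{1-\nu}).$$

Using (4) again,

$$\alpha\mu^{2\nu-1}Q'(z)\Delta z=(\nu\tau-\alpha)P_k+O(\tilde h\|W\|+\alpha\tilde h^2).$$

We compute the remainder from (13). With $\psi(\mu)=\frac12\sin2\mu$ and $\mu_+=\mu_{k+1}$, the quantity $Q(z_{k+1})-Q(z)-\alpha Q'(z)\Delta z$ equals

$$\begin{aligned}&2\alpha\big(\psi(\mu_+)-\psi(\mu)\big)\zeta^T\Delta\zeta+\alpha^2\psi(\mu_+)\|\Delta\zeta\|^2\\&\quad+\big(\psi(\mu_+)-\psi(\mu)-\alpha\psi'(\mu)\Delta\mu\big)\|\zeta\|^2+\alpha^2\Delta x^T\Delta s-r\alpha^2\Delta\mu^2 .\end{aligned}$$

Here $\psi'=1+O(\mu^2)$, $\psi''=O(\mu)$ and $\Delta x^T\Delta s=O(h\mu^{-\nu})$. Multiplying by $\mu^{2\nu-1}$ and adding the linear part gives

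$$\begin{aligned}(1-\tau)^{1-2\nu}P_{k+1}={}&(1+\nu\tau-\alpha)P_k-2\tau Z^TY+(1-\tau)\|Y\|^2\\&+O(\tilde h\|W\|+\alpha\tilde h^2+\alpha^2\tilde h).\end{aligned}\tag{16}$$

We first show that $\tau_k\to0$. Let $(\tau^*,Y^*)$ be a limit point of $(\tau_k,Y_k)$. By (9), $\tau^*\ge0$. The identity

$$Z_{k+1}=(1-\tau_k)^\nu(Z_k+Y_k) \tag{17}$$

and (14) imply $\tau^*<1$ and $Y^*=aZ^*$, where $a=(1-\tau^*)^{-\nu}-1$. Passing to the limit in (16) yields $a\big((1-\tau^*)a-2\tau^*\big)=0$. Since $(1-\tau^*)a\le\tau^*$, this forces $\tau^*=0$.

Next we bound $\theta_k$ from below. Put $\omega_k=\kappa h_k^2/\mu_k$. For large $k$, (7) and (8) give

$$1-\omega_k-\frac{\mu_k}2\le\theta_k\le1-\omega_k,\qquad \omega_{k+1}\le\frac{1-2\bar\sigma\alpha_k}{1-\tau_k}\,\omega_k .$$

If $\omega_k\ge1-\bar\sigma$, then $\tau_k\le\bar\sigma\alpha_k$, and therefore

$$\omega_{k+1}\le(1-\bar\sigma\alpha_k)\omega_k\le\omega_k\min\{1,\mu_{k+1}/\mu_k\}.$$

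This case cannot persist forever, because $\mu_k\to0$. If instead $\omega_k<1-\bar\sigma$ and $k$ is large, then $\omega_{k+1}\le1-\bar\sigma/2$, because $\tau_k\to0$. It follows that $\omega_k\le1-\bar\sigma/2$ and $\theta_k\ge\bar\sigma/4$ for all large $k$. In particular, $\alpha_k\to0$.

Finally, substitute $Y=\nu\tau Z+W$ in (16) and use $\|W\|\le C\alpha\le C\tau$. This gives (15). □

**Theorem 5.3** (Sublinear convergence). *Suppose that one of (P), (D) is strongly infeasible, or that one is infeasible and the other strictly feasible. Then, for every starting point, $\alpha_k\to0$ and*

$$h_k\ge\mu_k\ge C^{-1}k^{-2/(2\nu-1)}\qquad(k\ge1),$$

*where $\nu\in(1/2,1]$ is the exponent of Theorem 3.2. In the strongly infeasible case $\nu=1$, and also $\limsup_k kh_k>0$.*

*Proof.* Theorem 3.2 gives $\nu>1/2$, so Lemma 5.2 applies. We consider only large indices, for which $0<\tau_k\le1/2$ and hence $\tilde h_{k+1}\le2\tilde h_k$.

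Since $\mu\hat Z'(\mu)\to0$, (14) gives $Z_{k+1}-Z_k=o(\tau_k)+O(\tilde h_k)$. By (17), $W_k=o(\tau_k)+O(\tilde h_k)$. Insert this in (15) and absorb the terms $O(\tau_k\tilde h_k)$ by Young's inequality. We obtain

$$\tfrac12\Gamma\tau_k^2\le P_k-P_{k+1}+C\tilde h_k^2 .$$

Let $\bar h_k=\sup_{j\ge k}\tilde h_j$ and $N_k=\lceil1/\bar h_k\rceil$. Summing over $k\le j<k+N_k$ gives $\sum\tau_j^2\le C\bar h_k$. By Cauchy–Schwarz, $\sum\tau_j\le C$. Hence there is a constant $\chi\in(0,1)$ such that

$$\mu_{k+N_k}\ge\chi\mu_k\quad\text{for all large }k. \tag{18}$$

Given a large index $K$, let $k<K$ be the last index with $\chi\mu_k>\mu_K$. Then $K>N_k$ by (18), and $\mu_k\le2\mu_{k+1}\le2\mu_K/\chi$. Therefore

$$1/K\le\bar h_k\le C\mu_k^{\nu-1/2}\le C\mu_K^{\nu-1/2},$$

which is the stated bound.

If $\nu=1$, then $\bar h_k=h_k$. Suppose that $kh_k\to0$, and fix an integer $M>1/\chi$. By (18), $\mu_{Mk}\ge\chi\mu_k$ for all large $k$. Thus $k\mu_k$ is unbounded, which contradicts $\mu_k\le h_k$. □

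We now determine the exact rate under a nondegeneracy condition. The function $\frac12\operatorname{dist}(x,\mathcal L)^2$ has gradient $-\Pi(-x)$, and on $\mathcal R$ it has Hessian $\Pi'(-x)$.

**Definition 5.4.** Problem (P) is *regularly infeasible* if $\operatorname{dist}(\cdot,\mathcal L)$ has a minimizer $x^*\in\mathcal R\setminus\mathcal L$ on $\mathcal A_P$, and $\Pi'(-x^*)$ is positive definite on $\ker A$. For (D), use a minimizer $s^*$ on $\mathcal A_D$ and the subspace $\operatorname{range}A^T$.

**Theorem 5.5** (Exact rate). *If (P) is regularly infeasible, then for every starting point and all $k\ge1$,*

$$\frac1{Ck}\le h_k\le\frac Ck,\qquad \|x_k-x^*\|+\|\mu_ky_k-y^\sharp\|\le\frac Ck .$$

*If (D) is regularly infeasible, the same holds with $\|s_k-s^*\|+\|\mu_kx_k-d_D\|$ in the last estimate.*

*Proof.* We treat (P) first.

*Step 1: regular coordinates.* The convex function $\operatorname{dist}(\cdot,\mathcal L)^2$ has the unique minimizer $x^*$ on $\mathcal A_P$. Theorem 5.1(iii) and $Ax_k\to b$ therefore give $x_k\to x^*$. Also $u_k\to x^*+d_P\in\mathcal L$ and $\|d_P\|=\operatorname{dist}(x^*,\mathcal L)$, so $d_P=\Pi(-x^*)$.

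Put $\tilde y=\mu y$ and $S=\mu s=\mu c-A^T\tilde y$. The vectors

$$u=x\cos\mu+S\,\frac{\sin\mu}\mu,\qquad V:=\mu v=x\mu\sin\mu+S\cos\mu$$

are smooth functions of $(\mu,x,\tilde y)$, including at $\mu=0$. Writing $G=(G_1;g)$ and using (3), we have

$$b-Ax=G_1,\qquad (u-g)\circ(V-\mu g)=\mu^3\mathbf e+\tfrac12\mu g^2. \tag{19}$$

For $(\mu,G)=0$ this system has the solution $(x,\tilde y)=(x^*,y^\sharp)$. A kernel vector $(\dot x,\dot y)$ of its Jacobian in $(x,\tilde y)$ satisfies

$$A\dot x=0,\qquad \Pi(-x^*)\circ(\dot x+\dot S)+\Pi(x^*)\circ\dot S=0,\qquad \dot S=-A^T\dot y .$$

Lemma 2.3(b) gives $\dot S=-\Pi'(-x^*)\dot x$. Since $\dot x^T\dot S=0$, regularity forces $\dot x=0$ and then $\dot y=0$.

By the implicit function theorem, $(x,\tilde y)$ is a fixed smooth function of $(\mu,G(z))$ near $z_k$, for all large $k$. Hence

$$\|x_k-x^*\|+\|\mu_ky_k-y^\sharp\|\le Ch_k .$$

The derivative of $(\mu,G)$ along the Newton direction is $O(h)$. So are the derivatives of $x,S,u,V$. As $\nu=1$, this gives

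$$\dot u=O(h),\qquad \dot v=\theta v+O(h/\mu),\qquad W=O(\alpha_kh). \tag{20}$$

*Step 2: the lower bound.* By (20) and Lemma 5.2, there are $a,C_1>0$ and $k_0$ such that, for $k\ge k_0$, we have $h_k\le1$ and

$$-P_{k+1}\ge-(1-\alpha_k)P_k+a\alpha_k^2-C_1\alpha_kh_k^2 .$$

Put $\pi_k=M\mu_k-P_k$, where $M\ge C_1/\kappa$ is so large that $\pi_{k_0}>0$. Adding $M$ times (10) removes the last term:

$$\pi_{k+1}\ge(1-\alpha_k)\pi_k+a\alpha_k^2\ge\pi_k-\frac{\pi_k^2}{4a}.$$

The first inequality shows that $\pi_k$ stays positive. Since $\pi_k\le Ch_k\to0$, the second gives $1/\pi_{k+1}\le1/\pi_k+C$ for large $k$. Hence $h_k\ge1/(Ck)$.

*Step 3: the upper bound.* We show that the linearization error is $O(\alpha^2)$ uniformly in $k$. A subscript $\alpha$ denotes evaluation at $z+\alpha\Delta z$, where $0\le\alpha\le1/2$. By (12),

$$u_\alpha=u+\alpha\dot u+\alpha^2a_\alpha,\qquad v_\alpha=v+\alpha\dot v+O(\alpha^2),\qquad a_\alpha=O(1).$$

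Put $\tilde g=(1-\alpha)g$ and $\tilde w=u_\alpha+v_\alpha-\tilde g$. The error to be estimated is $g_\alpha-\tilde g=\tilde w-w_\alpha$. We have

$$\tfrac12(\tilde w^2-w_\alpha^2)=(u_\alpha-\tilde g)\circ(v_\alpha-\tilde g)-\mu_\alpha^2\mathbf e-\tfrac12\tilde g^2 .$$

By the Newton equation, this expression and its first derivative vanish at $\alpha=0$. Since $u=O(1)$, it equals

$$\alpha^2\big[(\dot u+g)\circ(\dot v+g)+a_\alpha\circ(v_\alpha-\tilde g)+O(1)\big].$$

Here $v_\alpha-\tilde g=\tilde w+O(1)$. Moreover, (20) and $h/\mu\ge1$ give

$$\dot u+g=O(h),\qquad \dot v+g=\frac{\theta}{1+\alpha\theta}\,\tilde w+O(h/\mu).$$

Because $h^2/\mu=O(1)$, the bracket is $p\circ\tilde w+O(1)$, where

$$p=a_\alpha+\frac{\theta}{1+\alpha\theta}(\dot u+g)=O(1).$$

Setting $\check w=\tilde w-\alpha^2p$, we conclude that

$$\check w^2=w_\alpha^2+O(\alpha^2). \tag{21}$$

Next,

$$w_\alpha^2\succeq u_\alpha^2+(\mu v_\alpha)^2=(x^*)^2+O(h+\alpha),$$

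and $(x^*)^2\succ0$. By (21), there are constants $\lambda,\bar\alpha>0$ such that $\check w^2\succeq\lambda^2\mathbf e$ for large $k$ and $\alpha\le\bar\alpha$. The vector $\check w$ is continuous in $\alpha$ and equals $w\succ0$ at $\alpha=0$. Hence $\check w\succeq\lambda\mathbf e$, and

$$\check w-w_\alpha=L_{\check w+w_\alpha}^{-1}(\check w^2-w_\alpha^2)=O(\alpha^2).$$

Thus $g_\alpha-(1-\alpha)g=O(\alpha^2)$. The other components of $H$ also have linearization error $O(\alpha^2)$. By (11), $\alpha_k\ge h_k/C$. Therefore $h_{k+1}\le h_k-h_k^2/C$, and $h_k\le C/k$.

For (D), interchange $(x,u)$ with $(s,v)$ and use the unknowns $X=\mu x$ and $y$. The linear equation in (19) becomes $\mu b-AX=\mu G_1$. The rest of the argument is unchanged. □

Regular infeasibility is the typical form of infeasibility. This leads to the main result. Generic nondegeneracy in the solvable case is classical [11], and we include the argument in the form needed here.

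**Theorem 5.6** (Dichotomy). *Fix $\mathcal L$ and $1\le m<n$. For Lebesgue-almost every $(A,b,c)$, exactly one of the following holds. In either case the conclusion is valid for every starting point with $\mu_0\le1/2$ and all parameters allowed in Step 0.*

(I) *Both problems are strictly feasible, the iterates converge to the unique primal-dual solution, and $h_{k+1}=O(h_k^2)$.*

(II) *One problem is regularly infeasible and $h_k=\Theta(1/k)$. The algorithm stops after $\Theta(1/\varepsilon)$ iterations as $\varepsilon\downarrow0$.*

*Proof.* We discard three null sets.

First, for almost every $A$, one of the cones $\mathcal L\cap\ker A$ and $\mathcal L\cap\operatorname{range}A^T$ is $\{0\}$. Otherwise there are complementary unit vectors $X,S$ and a vector $y\ne0$ with $AX=0$ and $A^Ty=S$. Complementary pairs are parametrized by $X-S\in\mathbb R^n$, so the unit pairs form a semialgebraic set of dimension at most $n-2$. Given $X,S,y$, the possible matrices form an affine space of dimension $(m-1)(n-1)$. The exceptional matrices therefore form a set of dimension at most

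$$(n-2)+m+(m-1)(n-1)=mn-1 .$$

Second, a minimizer $x\notin\mathcal L$ of $\operatorname{dist}(\cdot,\mathcal L)$ on $\mathcal A_P$ satisfies

$$Ax-b=0,\qquad \Pi(-x)+A^Ty=0 \tag{22}$$

for some $y\ne0$. For fixed $(x,y)$, these are $m+n$ independent affine conditions on $(A,b)$. The data admitting such a solution with $x\notin\mathcal R$ thus have codimension at least one.

For $x\in\mathcal R$ and $y\neq0$, the left side of (22) is a smooth submersion in $(x,y,A,b)$. By the parametric form of Sard's theorem, for almost every $(A,b)$ its Jacobian in $(x,y)$ is invertible at all such solutions. Since $\Pi'(-x)$ is positive semidefinite, it is then positive definite on $\ker A$.

This property depends only on the affine set, so it holds for almost every proper affine subspace of each positive dimension. The map $(A,c)\mapsto\mathcal A_D$ is a submersion onto the affine Grassmannian. Hence the corresponding property of (D) also holds almost everywhere.

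Third, fix $A$ and let $F(\xi)=\xi-R|\xi|$. The map $(b,c)\mapsto q$ is linear and onto. For almost every $(b,c)$, the vector $q$ therefore lies outside the null set $F(\mathbb R^n\setminus\mathcal R)$ and is a regular value of $F|_{\mathcal R}$. We also exclude $b$ and $c$ on the boundaries of the convex sets $A\mathcal L$ and $\mathcal L+\operatorname{range}A^T$, respectively.

Now suppose $\mathcal L\cap\ker A=\{0\}$; the other case is symmetric. Then $\operatorname{range}A^T$ meets the interior of $\mathcal L$, so (D) is strictly feasible. Also $\operatorname{dist}(\cdot,\mathcal L)$ is coercive on $\mathcal A_P$. If (P) is infeasible, it is therefore regularly infeasible, and Theorem 5.5 gives (II).

Otherwise $b$ is interior to $A\mathcal L$, and (P) is strictly feasible. A complementary optimal pair $(x^*,s^*)$ then exists [1], and $\xi^*=x^*-s^*$ solves $F(\xi)=q$. By our exclusions, $\xi^*\in\mathcal R$ and $F'(\xi^*)$ is invertible. The solutions are the fixed points of a nonexpansive map, so they form a convex set. Hence $\xi^*$ is unique.

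By (6), $q_k:=\xi_k-\rho_kR|\xi_k|\to q$. The inverse function theorem gives $\xi'_k\to\xi^*$ with $F(\xi'_k)=q_k$. Subtracting the two equations,

$$\xi_k-\xi_k'=\rho_kR(|\xi_k|-|\xi_k'|)-(1-\rho_k)R|\xi_k'|,$$

and so $\|\xi_k-\xi_k'\|\le\|\xi_k'\|$. Thus $\xi_k$ is bounded, and (6) implies $\xi_k\to\xi^*$. Consequently $z_k\to z^*=(0,x^*,y^*)$.

Since $(x^*)^2+(s^*)^2\succ0$, the map $H$ is smooth near $z^*$. A kernel vector of $H'(z^*)$ satisfies

$$\dot\mu=0,\qquad \dot\xi=R(\dot x+\dot s),\qquad s^*\circ\dot x+x^*\circ\dot s=0 .$$

By Lemma 2.3(b), $\dot x+\dot s$ is the derivative of $|\cdot|$ at $\xi^*$ along $\dot\xi$. Hence $F'(\xi^*)\dot\xi=0$, and the kernel is trivial. It follows that $\Delta z_k=O(h_k)$ and $H(z_k+\Delta z_k)=O(h_k^2)$. Full steps are eventually accepted, which gives (I). □

**Remark 5.7.** If (P) is regularly infeasible, then $(x^*,y^\sharp)$ is a nonsingular zero of (22). Newton's method for (22), started from $(x_k,\mu_ky_k)$ with $k$ large, therefore converges quadratically to the least-violation point and the certificate.

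## 6. A test problem

Problem $\mathcal P$ in [15, Section 6] has a single cone and $A=[B\ N]$. The matrix $B$ is tridiagonal, with diagonal $100$, superdiagonal $2$ and subdiagonal $-2$. The entries of $N$ are standard normal. The vector $b$ is $(10;0;\dots;0)$ plus a vector with entries uniform on $[-2,2]$. All random entries are independent. The largest size reported is $(m,n)=(150,200)$.

**Proposition 6.1.** *For $(m,n)=(150,200)$, this primal problem is strongly infeasible with probability greater than $0.99$.*

*Proof.* Let $y=(-1.025;\ \bar b/\|\bar b\|)$. Consider the event

$$\|\bar b\|>12.3,\qquad \|N^Ty\|^2\le150\|y\|^2 .$$

On this event $b^Ty>0$, since $b_1\le12$. The first entry of $-A^Ty$ is $102.5+2y_2>102.17$. The matrix $B-100I$ is skew-symmetric with norm at most $4$, so

$$\|A^Ty\|^2\le(10016+150)(2.050625)<20847<2\cdot102.17^2 .$$

Hence $-A^Ty\in\mathcal L$, and $y$ is a Farkas certificate.

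The $149$ variables $4/3-b_i^2$, $i\ge2$, are centered, bounded above by $4/3$, and have variance $64/45$. If $\|\bar b\|\le12.3$, their sum exceeds $47$. By Bernstein's inequality this has probability at most

$$\exp\Big(-\frac{47^2}{2(212+21)}\Big)<0.009 .$$

Since $y$ is independent of $N$, the ratio $\|N^Ty\|^2/\|y\|^2$ is chi-squared with $50$ degrees of freedom. By the Chernoff bound, it exceeds $150$ with probability at most $(3\mathrm e^{-2})^{25}<10^{-9}$. □

Table 1 of [15] reports a residual of about $4\times10^{-9}$ after $15$ iterations at this size. By Theorem 5.1, a small residual does not establish feasibility. Our rate bounds are asymptotic, so they neither confirm nor refute that iteration count. We have not rerun the experiment, and the printed data may contain a misprint.

## 7. Conclusions

Under Assumption 1.1, the method of [15] passes its stopping test on every second-order cone program, and its rescaled iterates converge to a Farkas certificate whenever one exists. For almost all data, convergence is quadratic when both problems are feasible, and the residual is of exact order $1/k$ otherwise.

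We do not claim that the exponent $1/7$ for arbitrary data is sharp. The exact rate on degenerate infeasible instances remains open.
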